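# Run-and-tumble particles in moving traps: maximum work per bit and the role of non-Gaussian fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information engine that translates a harmonic trap has been found to be more efficient with a run-and-tumble particle than with an active Ornstein–Uhlenbeck particle. We ask whether this advantage survives when the controller may choose what to measure. In one dimension and at fixed stiffness $k$, we optimize the mean work per unit of information over all finite sequences of adaptive, noninvasive measurements and all feedback protocols. The optimum has a closed form and is approached by weak measurements. It is exactly the same for the two particles at every stiffness, temperature and duration. It is also the lowest optimum of any Markovian self-propulsion with the same variance whose conditional mean decays exponentially with the same persistence time $\tau$. The proof treats the history of the run-and-tumble particle as an Ising chain. If the trap must reach a prescribed target, the equality persists above an explicit duration. In the limit of short durations, the run-and-tumble particle is superior if and only if $k\tau>(1+\sqrt{13})/6$. Without thermal noise, its advantage in this limit grows as $2k\tau/\ln(k\tau)$.

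## I. INTRODUCTION

In an equilibrium bath, the work that feedback can gain from one nat of information is limited by the temperature [1,2]. Active fluctuations allow this limit to be exceeded [3–5]. Since they have no unique temperature, it is not evident what replaces the limit, or whether the answer depends on more than their covariance.

Schüttler, Garcia-Millan, Cates and Loos [6,7] introduced a setting in which this can be examined. They compared a run-and-tumble particle (RTP) with an active Ornstein–Uhlenbeck particle (AOUP) of the same covariance in a moving harmonic trap. Their engine measures the self-propulsion once per cycle. It extracts the same work from both particles, but needs less information for the RTP, which reaches an efficiency of $1/(4\ln 2)$. They concluded that the engine benefits from non-Gaussianity, and argued that no other active particle does better than the RTP.

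That comparison fixes the sensor. In this work, we ask whether the advantage belongs to the particle itself. The controller may measure any function of the particle's history, as often as it likes, and may choose each measurement in light of the earlier outcomes.

Related work on active particles has optimized the power under continuous observation [8], the efficiency of an autonomous engine [9], and the gain of repeated positional feedback [10]. Stutzer and Loos [11] solved the transport problem for an AOUP after one position measurement, and named RTPs and multiple measurements as open directions. For passive linear systems, optimal feedback and its efficiency are well understood [12–16]. Those linear-Gaussian methods make the AOUP a tractable benchmark. To our knowledge, no sharp bound over all sensors and protocols has been available for the trapped RTP. Its difficulty is that every measurement leaves a different non-Gaussian distribution for the next one to exploit.

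We handle this by working with the whole history of the particle. We use a correlation inequality for Ising models in arbitrary fields [17,18], together with a martingale version of the entropic-stability argument of Chen and Eldan [19].

Section II defines the problem. Section III shows that the advantage of the RTP in the engine disappears at the optimum. Section IV shows that a target with a tight deadline can restore it. Section V gives particles that outperform both models, and Sec. VI concludes. Three calculations are placed in appendices.

## II. MODEL

### A. Dynamics and steady state

With friction and $k_B$ set to one, the position obeys

$$\dot x=-k(x-\lambda)+v+\sqrt{2D}\,\xi , \tag{1}$$

where $\lambda$ is the trap center, $k>0$ is fixed, $D\ge0$, and $\xi$ is unit white noise. Throughout, the self-propulsion $v$ is a stationary Markov process, independent of $\xi$, with

$$\langle v\rangle=0,\qquad \langle v^2\rangle=\omega^2>0,\qquad \langle v(t+s)\,|\,v(t)\rangle=v(t)e^{-s/\tau}. \tag{2}$$

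For the AOUP, $v$ is a Gaussian process. For the RTP, $v=\pm\omega$ changes sign at rate $1/(2\tau)$. We write $D_v=\omega^2\tau$ and $\kappa=k\tau$.

The system starts in its steady state with $\lambda=0$. By linearity,

$$x(t)=X(t)+k\int_0^t e^{-k(t-s)}\lambda(s)\,ds,\qquad X(t)=\int_{-\infty}^t e^{-k(t-s)}\big[v+\sqrt{2D}\,\xi\big]ds. \tag{3}$$

The controller knows the term containing $\lambda$. Its uncertainty therefore concerns only the undisturbed process $Z=(X,v)^\top$, whose covariance is

$$\Sigma=\begin{pmatrix}T_x/k & D_v/(1+\kappa)\\ D_v/(1+\kappa)&\omega^2\end{pmatrix},\qquad T_x=D+\frac{D_v}{1+\kappa}. \tag{4}$$

### B. Measurements and their cost

The controller obtains outcomes $M_1,\dots,M_N$ at times $0\le t_1\le\dots\le t_N\le t_f$, with $N$ finite but arbitrary. Let $M^n=(M_1,\dots,M_n)$. Let $\Gamma$ denote the entire history of $v$ and $\xi$, and $\Gamma_n$ its part up to $t_n$.

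Measurements do not disturb the particle. They are also causal: given $M^{n-1}$ and $\Gamma$, the law of $M_n$ depends only on $M^{n-1}$ and $\Gamma_n$. This law is otherwise unrestricted. Since a measurement may be skipped, adaptive timing on an arbitrarily fine grid is included.

Between measurements $n$ and $n+1$, the protocol is any piecewise smooth function of time determined by $M^n$. Jumps are allowed, and the total variation of $\lambda$ is assumed to have a finite second moment.

The information acquired is the usual sum of conditional mutual informations [1,2],

$$\mathcal I=\sum_n I(M_n;\Gamma_n\,|\,M^{n-1})=I(M^N;\Gamma). \tag{5}$$

For a single measurement of $v$, this is the cost used in Ref. [6].

### C. Central question: Work per unit of information

The work done on the system is $W=\int k(\lambda-x)\,d\lambda$. We distinguish two tasks by a label $\chi$. In the *engine* ($\chi=0$), the final trap position is free. In *transport* ($\chi=1$), it is prescribed, $\lambda(t_f)=\lambda_f$.

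Without measurements, the minimum mean work is $W_0=\chi\lambda_f^2/(t_f+2/k)$ [6,20]. We define the work gained through feedback, and the best gain per nat, as

$$\mathcal W=W_0-\langle W\rangle,\qquad T=\sup\frac{\mathcal W}{\mathcal I}. \tag{6}$$

The supremum runs over all controllers with $0<\mathcal I<\infty$. Thus $T$ is the best constant in a second law $\mathcal W\le T\mathcal I$. For the engine, $T/D_v$ is the maximum information efficiency in the normalization of Ref. [6]. An engine that runs for many correlated cycles is one controller with a large $t_f$.

### D. Average work

Let $\hat x$ and $\hat v$ be the means of $x$ and $v$ given the outcomes so far. By causality and Eq. (2), between measurements

$$\dot{\hat x}=k(\lambda-\hat x)+\hat v,\qquad \dot{\hat v}=-\hat v/\tau. \tag{7}$$

At the $n$th measurement, $(\hat x,\hat v)^\top$ jumps by

$$\Delta_n=\langle Z(t_n)|M^n\rangle-\langle Z(t_n)|M^{n-1}\rangle,$$

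which has zero mean given $M^{n-1}$.

We use the single-measurement optimum of Ref. [6] as a value function. For a remaining time $s=t_f-t$, set

$$a_s=\frac\tau4\big(1-e^{-2s/\tau}\big),\qquad b_s=\frac\tau2\big(1-e^{-s/\tau}\big),\qquad c=\frac{\lambda_f-\hat x-b_s\hat v}{s+2/k},$$

$$U=-\frac k2(\hat x-\lambda)^2-\frac12a_s\hat v^2+\chi\,(s+2/k)\,c^2. \tag{8}$$

Between measurements, the conditional mean of the work increment is

$$d\big[\tfrac k2(\lambda-\hat x)^2\big]+\dot{\hat x}(\dot{\hat x}-\hat v)\,dt,$$

which includes jumps of $\lambda$. Moreover, $d(a_s\hat v^2)/dt=-\hat v^2/2$ and $d(b_s\hat v)/dt=-\hat v/2$. The work increment and $dU$ therefore add up to $(\dot{\hat x}-\hat v/2-\chi c)^2dt$.

The Hessian of $U$ with respect to $(\hat x,\hat v)$ is $-G_s$, where, for $z=(x,v)^\top$,

$$z^\top G_sz=kx^2+a_sv^2-2\chi\frac{(x+b_sv)^2}{s+2/k}. \tag{9}$$

The $n$th measurement thus lowers $\langle U\rangle$ by $\frac12\langle\Delta_n^\top G_{s_n}\Delta_n\rangle$, with $s_n=t_f-t_n$. Initially $U=W_0$. At the end, $U=0$ for transport and $U=-\frac k2(\hat x-\lambda)^2$ for the engine. Summing all contributions gives

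$$\mathcal W\le\frac12\sum_n\langle\Delta_n^\top G_{s_n}\Delta_n\rangle. \tag{10}$$

Equality holds for the protocol

$$\lambda=\hat x-\frac{\hat v}{2k}+\frac{\chi c}{k}, \tag{11}$$

with a final jump to $\lambda_f$ for transport or to $\hat x$ for the engine. We use this protocol in all constructions below.

Finally, $G_0$ is positive semidefinite, and

$$\partial_s\,z^\top G_sz=2\Big(\frac v2e^{-s/\tau}-\chi\frac{x+b_sv}{s+2/k}\Big)^2. \tag{12}$$

Hence $0\preceq G_s\preceq G:=G_{t_f}$ in the order of quadratic forms. Both tasks will be governed by the largest eigenvalue

$$T_*=\operatorname{eig}_{\max}(G\Sigma). \tag{13}$$

## III. INFORMATION ENGINE

### A. Maximum efficiency

Our main result is the following.

*For the engine, for all $k,\tau,\omega,t_f>0$ and $D\ge0$,*

$$T_{\rm RTP}=T_{\rm AOUP}=T_*=\frac{T_x+T_v}2+\sqrt{\Big(\frac{T_x-T_v}{2}\Big)^2+\frac{\kappa D_vT_v}{(1+\kappa)^2}}, \tag{14}$$

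*where $T_v=\frac14D_v(1-e^{-2t_f/\tau})$. Every other particle obeying Eq. (2) has $T\ge T_*$.*

The closed form is Eq. (13) with $G=\operatorname{diag}(k,a_{t_f})$. As $\omega\to0$ it reduces to the equilibrium value $D$. For an active particle it exceeds the equipartition temperature $T_x$, which therefore does not bound the work per nat.

For $D=0$, $\kappa=1$ and $t_f\to\infty$, the maximum efficiency of both particles is $(3+\sqrt5)/8\approx0.65$. The design of Ref. [6] has its optimum of $0.36$ at these parameters.

The next two subsections prove the lower and upper bounds. We treat both values of $\chi$, since Sec. IV uses the same estimates.

### B. A sensor that works for every particle

Choose $\phi$ with $G\Sigma\phi=T_*\phi$ and $\phi^\top\Sigma\phi=1$. The controller makes the single measurement

$$M=\sqrt\rho\,\phi\cdot Z(0)+\zeta,$$

where $\zeta$ is an independent standard Gaussian variable. The capacity bound for a Gaussian channel [21] gives $\mathcal I\le\frac12\ln(1+\rho)$.

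The best linear estimate of $Z(0)$ is $\sqrt\rho\,M\Sigma\phi/(1+\rho)$. The conditional mean differs from it by a vector uncorrelated with $M$. Since $G\succeq0$, that vector can only increase Eq. (10). Therefore

$$\mathcal W\ge\frac{T_*}{2}\frac{\rho}{1+\rho},\qquad \frac{\mathcal W}{\mathcal I}\ge\frac{T_*\,\rho}{(1+\rho)\ln(1+\rho)}. \tag{15}$$

Letting $\rho\to0$ proves $T\ge T_*$ for every particle. The work vanishes in this limit, but $\rho=1$ already guarantees 72% of $T_*$ per nat, with $\mathcal W\ge T_*/4$.

### C. Upper bound for repeated measurements

A bound for one measurement cannot simply be iterated, because later measurements do not act on the steady state. We instead express all $Z(t_n)$ through one random vector $S$, determined by $\Gamma$.

Suppose that $S$ consists of the spins of a finite zero-field Ising chain and of independent standard Gaussian variables. Either part may be absent. Let $C_h$ be the covariance of $S$ after its law is reweighted by $e^{h\cdot S}$, and put $\mu_n=\langle S|M^n\rangle$, with $\mu_0=0$.

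*If fixed matrices $A_n$ satisfy $\operatorname{eig}_{\max}(A_nC_hA_n^\top)\le\Theta$ for all $n$ and $h$, then*

$$\frac12\sum_n\big\langle|A_n(\mu_n-\mu_{n-1})|^2\big\rangle\le\Theta\,\mathcal I. \tag{16}$$

For one step, this is the argument that bounded tilted covariances imply entropic stability [19]. We need a different $A_n$ at each step, without any loss in the constant.

To prove Eq. (16), let $\Lambda(h)=\ln\langle e^{h\cdot S}\rangle$ and let $\Phi$ be its Legendre transform. Then $\Phi$ is convex and nonnegative, with $\Phi(0)=0$. By the Gibbs variational inequality, $\Phi(\mu_n)$ is at most the relative entropy of the posterior law of $S$ with respect to its prior. Hence

$$\langle\Phi(\mu_n)\rangle\le I(M^n;S)\le\mathcal I. \tag{17}$$

Let $\Omega$ be the interior of the convex hull of the support of $S$. Since $\Lambda$ is finite everywhere and $C_h\succ0$, the map $\nabla\Lambda$ is a diffeomorphism onto $\Omega$ [22]. The Hessian of $\Phi$ at $\nabla\Lambda(h)$ is $C_h^{-1}$.

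The hypothesis is equivalent to $A_n^\top A_n\preceq\Theta C_h^{-1}$. Thus $\Theta\Phi(\mu)-\frac12|A_n\mu|^2$ is convex on $\Omega$ for every $n$. For $0<r<1$, the martingale $r\mu_n$ lies in $\Omega$, and Jensen's inequality gives

$$\frac{r^2}2\big\langle|A_n(\mu_n-\mu_{n-1})|^2\big\rangle\le\Theta\,\big\langle\Phi(r\mu_n)-\Phi(r\mu_{n-1})\big\rangle .$$

The right-hand sides telescope. Using $\Phi(r\mu)\le\Phi(\mu)$ and Eq. (17), and letting $r\to1$, proves Eq. (16).

For the AOUP, we can write $Z(t_n)=B_nS$ with $S$ standard Gaussian. Reweighting leaves its covariance unchanged. Taking $A_n=G^{1/2}B_n$ and using Eq. (10) with $G_{s_n}\preceq G$, we obtain

$$T_{\rm AOUP}=T_*\quad\text{for both tasks and all }t_f. \tag{18}$$

For the RTP, sample $\sigma_i=v(y_i)/\omega$ on a finite grid $y_1<y_2<\cdots$ that extends to negative times and contains every $t_n$. These spins form a zero-field Ising chain with couplings $\tanh J_i=e^{-(y_{i+1}-y_i)/\tau}$. Reweighting adds a field of arbitrary sign at each site. In every such field,

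$$0\le\operatorname{Cov}_h(\sigma_i,\sigma_j)\le\operatorname{Cov}_0(\sigma_i,\sigma_j). \tag{19}$$

The lower bound is the FKG inequality. The upper bound goes back to Ref. [17] for trees and holds for all Ising ferromagnets [18, Corollary 1.3]. Appendix A gives a short proof of both for the chain.

Approximate the integral of $v$ in $X(t_n)$ by a Riemann sum on this grid. Represent the thermal parts of the $X(t_n)$ exactly by finitely many Gaussian variables. This produces vectors $B_nS$ that converge to $Z(t_n)$ in mean square as the grid is refined and extended. It follows that $B_n(\mu_n-\mu_{n-1})\to\Delta_n$ in mean square.

The key property is that *every spin enters both components of $B_nS$ with a nonnegative weight*. Under reweighting, the Gaussian part keeps its covariance and stays independent of the spins. All entries of $\Sigma$ are positive. For any $\epsilon>0$ and a sufficiently good grid, Eq. (19) therefore gives

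$$0\le(B_nC_hB_n^\top)_{ij}\le(1+\epsilon)\Sigma_{ij}\quad\text{for all }n,h,i,j.$$

Let $\Sigma_d$ be the diagonal part of $\Sigma$. Raising the two diagonal entries to their upper bounds shows that

$$B_nC_hB_n^\top\preceq(1+\epsilon)\big[q\Sigma+(1-q)\Sigma_d\big]$$

for some $q\in[0,1]$. The largest eigenvalue of a symmetric matrix is monotone and convex. Hence Eq. (16) applies to $A_n=G^{1/2}B_n$ with $\Theta=(1+\epsilon)\max\{T_*,T_d\}$, where $T_d=\operatorname{eig}_{\max}(G\Sigma_d)$. Passing to the limit gives

$$T_*\le T_{\rm RTP}\le\max\{T_*,T_d\}. \tag{20}$$

It remains to compare the two eigenvalues. Subtracting the characteristic polynomials of $G\Sigma$ and $G\Sigma_d$ yields

$$\det(T_d\mathbb 1-G\Sigma)=-\Sigma_{12}\big(2G_{12}T_d+\Sigma_{12}\det G\big). \tag{21}$$

Whenever this is nonpositive, $T_d$ lies between the eigenvalues of $G\Sigma$, so that $T_{\rm RTP}=T_*$. For the engine, $G_{12}=0$. This completes the proof of Eq. (14).

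## IV. TRANSPORT TO A PRESCRIBED TARGET

A fixed target makes $G_{12}$ negative. The controller may then profit from a *difference* of self-propulsion and position. Such an observable weights the spins with both signs, and Eq. (19) no longer bounds its tilted variance by the stationary one.

### A. Long durations

*For transport, $T_{\rm RTP}=T_{\rm AOUP}=T_*$ holds exactly whenever*

$$t_f\ge2\tau+\frac{8(1+\kappa)}{kD_v}\max\{T_x,D_v/4\}. \tag{22}$$

To see this, write $a=a_{t_f}$, $b=b_{t_f}$ and $L=t_f+2/k$. Equation (9) gives

$$G_{12}=-\frac{2b}{L},\qquad \det G=\frac{ka}{L}\Big(t_f-\frac{2b^2}{a}\Big).$$

Since $b\le2a$ and $b^2\le\tau a$, Eq. (21) is nonpositive if $8T_d\le k\Sigma_{12}(t_f-2\tau)$. Moreover, $G\preceq\operatorname{diag}(k,\tau/4)$ implies $T_d\le\max\{T_x,D_v/4\}$. Condition (22) is therefore sufficient. We do not claim that it is necessary.

### B. Short durations

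By Eq. (12),

$$G=\frac{t_f}2\,\mathbf e\mathbf e^\top+O(t_f^2),\qquad \mathbf e=(-k,1)^\top. \tag{23}$$

To leading order, the only useful observable is the net drift $u=v-kX$. Its value is set by its sub-Gaussian variance proxy. For a centered variable $Y$, this is

$$\nu[Y]=\sup_{\theta\ne0}\frac{2}{\theta^2}\ln\langle e^{\theta Y}\rangle\ \ge\ \operatorname{Var}Y. \tag{24}$$

Appendix B proves that, with all repeated and adaptive measurements allowed,

$$T_{\rm RTP}=\frac{t_f}2\,\nu[u]+O(t_f^2),\qquad T_{\rm AOUP}=\frac{t_f}2\operatorname{Var}u+O(t_f^2). \tag{25}$$

The thermal part of $u$ is Gaussian and adds $kD$ to both $\nu[u]$ and $\operatorname{Var}u$. The active part has variance $\omega^2/(1+\kappa)$. Denoting its proxy for the RTP by $\omega^2g(\kappa)$, we obtain

$$\lim_{t_f\to0}\frac{T_{\rm RTP}}{T_{\rm AOUP}}=\frac{kD+\omega^2g(\kappa)}{kD+\omega^2/(1+\kappa)}. \tag{26}$$

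The analysis of $g$ in Appendix C gives a sharp threshold.

*For every $D\ge0$, the limit (26) equals one for $\kappa\le\kappa_c$ and exceeds one for $\kappa>\kappa_c$, where*

$$\kappa_c=\frac{1+\sqrt{13}}6\approx0.768. \tag{27}$$

*As $\kappa\to\infty$, $g(\kappa)\sim2/\ln\kappa$. For $D=0$, the limit (26) is then asymptotic to $2\kappa/\ln\kappa$.*

The mechanism is visible at large $\kappa$. A persistent RTP is usually stalled against the trap, with $u\approx0$. Just after a reversal, $|u|\approx2\omega$. These episodes occupy a fraction of order $1/\kappa$ of the time, so detecting one costs about $\ln\kappa$ nats. The AOUP has the same variance of $u$, but spreads it over small fluctuations.

Strong persistence also restores the advantage at any fixed duration. For $D=0$ and fixed $k$, $\omega$ and $t_f$, the ratio $T_{\rm RTP}/T_{\rm AOUP}$ grows at least as a constant times $\kappa/\ln\kappa$ when $\tau\to\infty$ (Appendix B).

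## V. OTHER MODELS OF SELF-PROPULSION

We return to the engine and consider particles whose self-propulsion is redrawn at rate $1/\tau$ from a centered law of variance $\omega^2$. All of them obey Eq. (2).

### A. Particles that pause

Let $v=\pm\omega/\sqrt p$ with probability $p/2$ each, and $v=0$ otherwise. One exact measurement of $v(0)$ yields $\mathcal W\ge T_v/2$, at a cost

$$\mathcal I=-p\ln(p/2)-(1-p)\ln(1-p).$$

This cost vanishes as $p\to0$. The RTP therefore does not have the smallest information cost among active particles, contrary to the expectation in Refs. [6,7]. In particular, the covariance alone places no upper bound on $T$.

### B. Particles with Gaussian run velocities

Let the redrawn value be Gaussian, and set $D=0$. The self-propulsion has the same one-time law and covariance as that of the AOUP. Given the tumble times, $kX$ is a convex combination of independent Gaussians of variance $\omega^2$, so $\nu[X]\le\omega^2/k^2$. Equations (10) and (B1) then bound every *single* measurement by

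$$\frac{\mathcal W}{\mathcal I}\le k\,\nu[X]+\frac\tau4\,\nu[v]\le\Big(\frac1\kappa+\frac14\Big)D_v. \tag{28}$$

Now let the controller ask whether $v>\beta\omega$ at times $0,\delta,\dots,(N-1)\delta$, with $\delta=t_f/N$, and stop at the first negative answer. Let $p=P(v>\beta\omega)$. The record takes $N+1$ values, one of which has probability $1-p$. As $\beta\to\infty$ at fixed $N$, its entropy gives

$$\mathcal I\le p\ln(1/p)+O(p)=\tfrac12p\beta^2[1+o(1)].$$

The first $n+1$ answers are positive with probability at least $pe^{-n\delta/\tau}$. In that event, $\hat v\ge\beta\omega e^{-\delta/\tau}$ during the next interval. The $\Delta_n$ are orthogonal, so the $a_s$ terms of Eq. (10) sum to $\frac14\int_0^{t_f}\langle\hat v^2\rangle dt$. Hence

$$\mathcal W\ge\tfrac14\,p\beta^2D_v\,e^{-2\delta/\tau}\big(1-e^{-t_f/\tau}\big).$$

Taking $\beta\to\infty$ and then $N\to\infty$ gives

$$T\ge\tfrac12D_v\big(1-e^{-t_f/\tau}\big). \tag{29}$$

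For $\kappa>4$ and large $t_f$, repeated measurements beat every single measurement. The sufficiency of one measurement for the RTP is thus a special property, which the linearity of Eq. (1) does not explain.

## VI. CONCLUSION

We have found the sharp constant in the second law for an engine that translates a one-dimensional harmonic trap containing an RTP. It equals the constant for the AOUP, which is the lowest value that Eq. (2) allows. The advantage found in Refs. [6,7] is real for the sensor used there, but disappears when the sensor is optimized for efficiency.

The non-Gaussian statistics of the RTP do become valuable when the trap must meet a short deadline and $k\tau>(1+\sqrt{13})/6$. Whether they help therefore depends on the task as well as on the particle.

Our results concern the supremum of work per nat and do not give the optimal efficiency at a prescribed power. We have also not located the boundary of the RTP advantage at intermediate durations. Adjustable stiffness and rotating self-propulsion in higher dimensions would require new arguments, since they remove the decomposition (3) and the Ising structure, respectively.

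## Appendix A: Covariances of the Ising chain in a field

We prove Eq. (19). The case $i=j$ is immediate. For $i<j$, summing over the spins outside $[i,j]$ changes only the fields at $i$ and $j$.

Summing over an interior spin with field $h$ and couplings $J,J'\ge0$ changes the fields of its two neighbors. It also couples them with strength $J''$, where

$$e^{4J''}=\frac{\cosh2(J+J')+\cosh2h}{\cosh2(J-J')+\cosh2h}.$$

This ratio is at least one and is largest at $h=0$. Therefore $0\le\tanh J''\le\tanh J\tanh J'$.

Repeating this step leaves two spins with fields $h_1,h_2$ and a coupling $\bar J$ satisfying

$$0\le\tanh\bar J\le\prod_{l=i}^{j-1}\tanh J_l=\operatorname{Cov}_0(\sigma_i,\sigma_j).$$

Their covariance is

$$\frac{e^{2\bar J}-e^{-2\bar J}}{\big[e^{\bar J}\cosh(h_1+h_2)+e^{-\bar J}\cosh(h_1-h_2)\big]^2},$$

which lies between $0$ and $\tanh\bar J$.

## Appendix B: Work per unit of information at short durations

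For a probability density $f$ relative to the prior, the Gibbs inequality gives $\theta\langle fY\rangle\le\langle f\ln f\rangle+\theta^2\nu[Y]/2$. Optimizing over $\theta$, and then averaging over posteriors, yields the standard bounds [23]

$$\langle fY\rangle^2\le2\nu[Y]\langle f\ln f\rangle,\qquad \big\langle\langle Y|M^N\rangle^2\big\rangle\le2\nu[Y]\,\mathcal I \tag{B1}$$

for any centered function $Y$ of $\Gamma$. For the RTP, Hoeffding's lemma gives $\nu[v]\le\omega^2$ and $\nu[X]\le\omega^2/k^2+D/k$.

The AOUP part of Eq. (25) follows from Eqs. (18) and (23). We now treat the RTP.

### 1. Upper bound

Define

$$R_s=\exp\left[s\begin{pmatrix}-k&1\\0&-1/\tau\end{pmatrix}\right].$$

By causality, the vectors $\tilde\Delta_n=R_{s_n}\Delta_n$ are the martingale increments of $\langle Z(t_f)|M^n\rangle$. They are orthogonal and sum to $\hat Z=\langle Z(t_f)|M^N\rangle$.

Uniformly for $0\le s\le t_f$, we have $R_s^{-1}=\mathbb 1+O(t_f)$. Equation (23) and $G_{s_n}\preceq G$ then give

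$$\Delta_n^\top G_{s_n}\Delta_n\le\frac{t_f}2(\mathbf e\cdot\tilde\Delta_n)^2+O(t_f^2)\,|\tilde\Delta_n|^2,$$

with a constant that does not depend on the controller. Summing, and using Eqs. (10) and (B1),

$$\mathcal W\le\frac{t_f}4\langle(\mathbf e\cdot\hat Z)^2\rangle+O(t_f^2)\langle|\hat Z|^2\rangle\le\Big[\frac{t_f}2\nu[u]+O(t_f^2)\Big]\mathcal I.$$

### 2. Lower bound

Let $f(Z)$ be a bounded, nonconstant density, and put $m=\langle fZ\rangle$. Consider a detector that clicks at $t=0$ with probability $\epsilon f(Z(0))$. Its two posterior densities are $f$ and $(1-\epsilon f)/(1-\epsilon)$. Hence

$$\mathcal W=\frac{\epsilon\,m^\top Gm}{2(1-\epsilon)},\qquad \mathcal I=\epsilon\langle f\ln f\rangle+O(\epsilon^2).$$

Letting $\epsilon\to0$ gives $T\ge m^\top Gm/(2\langle f\ln f\rangle)$. By truncation and dominated convergence, this extends to $f\propto e^{\theta u}$.

For this density, put $\nu_\theta=2\theta^{-2}\ln\langle e^{\theta u}\rangle$. Then

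$$\langle f\ln f\rangle=\theta\,\mathbf e\cdot m-\frac{\theta^2\nu_\theta}2\le\frac{(\mathbf e\cdot m)^2}{2\nu_\theta}.$$

Write $G=\gamma\,\mathbf e\mathbf e^\top+E$ with $\gamma>0$. Bounding $|m|^2$ by Eq. (B1) and optimizing over $\theta$ gives

$$T_{\rm RTP}\ge\gamma\,\nu[u]-\|E\|\big(\nu[X]+\nu[v]\big). \tag{B2}$$

With $\gamma=t_f/2$, this completes the proof of Eq. (25).

Finally, take $D=0$ and $\tau\to\infty$ at fixed $k$, $\omega$ and $t_f$. Equation (9) has the above form with $\gamma=t_f/(kt_f+2)$ and $E=O(1/\kappa)$. Since $\Sigma$ stays bounded and $\operatorname{Var}u=O(1/\kappa)$,

$$T_{\rm AOUP}\le\operatorname{tr}(G\Sigma)=O(1/\kappa),\qquad T_{\rm RTP}\ge\gamma\omega^2g(\kappa)-O(1/\kappa).$$

Together with $g\sim2/\ln\kappa$, this proves the last statement of Sec. IV B.

## Appendix C: Variance proxy of the net drift

The active part of $u$ is symmetric. Write its magnitude as $\omega w$, with $0\le w\le2$. Between reversals $\dot w=-kw$, and a reversal maps $w$ to $2-w$. The known steady state of the trapped RTP [24] reads

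$$P(w)\propto w^{\alpha-1}(2-w)^\alpha,\qquad \alpha=\frac1{2\kappa}. \tag{C1}$$

Thus $g=\sup_{\theta>0}2\psi(\theta)/\theta^2$, where $\psi(\theta)=\ln\langle\cosh\theta w\rangle$.

### 1. Threshold

The moments of Eq. (C1) have ratios

$$q_j=\frac{\langle w^{j+1}\rangle}{\langle w^j\rangle}=\frac{1+2j\kappa}{1+(j+1)\kappa}.$$

In particular,

$$\langle w^2\rangle=\frac1{1+\kappa},\qquad \frac{\langle w^4\rangle}{\langle w^2\rangle^2}=\frac{(1+\kappa)(1+6\kappa)}{1+3\kappa}.$$

The kurtosis exceeds three exactly when $3\kappa^2-\kappa-1>0$, that is, when $\kappa>\kappa_c$. The quartic term of $\psi$ is then positive, so $g>1/(1+\kappa)$.

For $\kappa\le\kappa_c$, we claim that

$$q_{2n}q_{2n+1}\le\frac{2n+1}{1+\kappa}\quad\text{for all }n\ge1. \tag{C2}$$

The case $n=1$ is the kurtosis condition. Since $\kappa<1$, the right-hand side exceeds $(2n+1)/2$. Also, $q_j$ is nondecreasing in $\kappa$ for $j\ge1$, so $q_j\le(2j+1)/(j+2)<2$. The remaining cases follow from

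$$q_4q_5\le\tfrac{33}{14}<\tfrac52,\qquad q_6q_7\le\tfrac{65}{24}<\tfrac72,\qquad q_{2n}q_{2n+1}<4<\tfrac92\quad(n\ge4).$$

Equation (C2) implies $\langle w^{2n}\rangle\le(2n-1)!!\,(1+\kappa)^{-n}$. Summing the series for $\cosh$ gives $\psi(\theta)\le\theta^2/[2(1+\kappa)]$. Hence $g=1/(1+\kappa)$.

### 2. Large persistence

Let $K=\ln\kappa$. From $\langle w^{2n}\rangle\le4^n/\kappa$ for $n\ge1$, we have

$$\psi(\theta)\le\ln\Big[1+\frac{\cosh2\theta-1}{\kappa}\Big].$$

For $\theta\le K/4$, the inequality $\cosh2\theta-1\le2\theta^2e^{2\theta}$ gives $2\psi/\theta^2\le4/\sqrt\kappa$. For $\theta\ge K/4$,

$$\psi(\theta)\le\ln2+\max\{0,2\theta-K\}\le\ln2+\theta^2/K.$$

Together these give $g\le2/K+O(K^{-2})$.

Conversely, $z=w/2$ has density $z^{\alpha-1}(1-z)^\alpha/B(\alpha,\alpha+1)$, and $B(\alpha,\alpha+1)\le1/\alpha$. For $\alpha\le1$, this density is at least $\alpha(1-z)$. For fixed $0<\delta<1$, the event $w>2-\delta$ therefore has probability at least $\delta^2/(16\kappa)$. It follows that

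$$\psi(K)\ge(1-\delta)K+\ln(\delta^2/32),$$

so $g\ge2(1-\delta)/K-O(K^{-2})$. Since $\delta$ is arbitrary, $g\sim2/\ln\kappa$.
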